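\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bfq}{\boldsymbol{q}}
\newcommand{\bfe}{\boldsymbol{e}}

\begin{document}

\title{Capacity-Approaching PIR with Polynomially Small Access Complexity and Polynomial File Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct private information retrieval schemes for a fixed number $N$ of non-colluding servers whose rate approaches capacity, while the servers read and process only a polynomially small fraction of the database. Fix $1\le K<N$ and $\eta>0$, and consider $M\to\infty$ files of $L\ge M^C$ bits, where $C=C(N,\eta)$. The rate is $1-K/N-o(1)$, each server stores a fraction $1/K+o(1)$ of the database, and both the number of bits read and the number of XOR operations are at most $M^{1/2+\eta}L$. With bounded storage overhead, the covering code approach reads $\Theta(ML)$ bits. For $d\le N-K$, giving up $(d-1)/N$ in rate lowers the exponent to $1/(d+1)+\eta$. We also show that any binary linear two-server scheme, however low its rate, can be turned into an $N$-server scheme of rate $1-1/N-o(1)$. This costs a factor $M^{\eta}$ in access complexity, $2+o(1)$ in storage per server, and $O(M)$ in file size. The results are asymptotic, the constant $C$ is very large, and we do not prove that the exponents are optimal.
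\end{abstract}

\section{Introduction}

In \emph{private information retrieval (PIR)}, introduced by Chor, Goldreich, Kushilevitz, and Sudan~\cite{CGKS}, a user obtains one of $M$ files from $N$ servers, and no single server learns which one. For large files the usual measure of efficiency is the \emph{rate}, the file size $L$ divided by the download. Sun and Jafar~\cite{SJ} found the capacity for replicated storage, which tends to $1-1/N$ as $M$ grows. If the files are stored with an $(N,K)$-MDS code, the capacity tends to $1-K/N$~\cite{BU}. The scheme of Tajeddine et al.~\cite{TGE} attains this limit, and it meets the storage--rate bound that Chan et al.~\cite{CHY} proved for a class of linear schemes.

In all of these schemes the servers read a constant fraction of the database in every retrieval. Zhang, Yaakobi, Etzion, and Schwartz~\cite{ZYES} called this fraction the \emph{access complexity} and asked how it trades off against rate and storage. They singled out the case in which $L$ is at most polynomial in $M$. Their covering code approach saves a constant factor for any fixed storage overhead. The same holds for its continuations on generalized covering radii~\cite{EFS} and quantized linear queries~\cite{RRT}.

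Polynomial savings are known in the literature on PIR with preprocessing. Beimel, Ishai, and Malkin~\cite{BIM} retrieve one of $M$ bits from $s$ servers with work $M^{1/s+\eta}$ and polynomial storage. Henzinger and Ragavan obtain work $M^{0.82}$ for two servers, first with storage $O(M\sqrt{\log M})$~\cite{HR1} and then with $M+1$ bits per server~\cite{HR2}. The exponent in~\cite{HR2} decreases to $1/2$ as the number of servers grows. In these schemes the servers send what they read, so the rate is polynomially small. Fosli et al.~\cite{FIKW} amplify the rate of PIR schemes by adding servers, with the upload rather than the access as the competing cost.

We show that polynomial savings are compatible with approaching capacity. Fix $N$, $K<N$, and $\eta>0$, and let $L\ge M^C$ for a suitable constant $C$. Theorem~\ref{thm:main} gives a scheme whose rate and storage tend to those of~\cite{TGE} as $M\to\infty$, and in which the servers read $M^{1/2+\eta}L$ bits. The same bound holds for the number of XOR operations, so the saving is not paid for by expensive decoding at the servers. The upload is at most $L/M$ bits. The theorem also gives exponent $1/(d+1)+\eta$ at rate $1-(K+d-1)/N-o(1)$, and for shorter files it gives a saving that is polynomial in $L$. To our knowledge, no published scheme combines a rate approaching capacity with polynomially small access complexity at polynomial file size and storage.

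Table~\ref{tab} compares the results for two servers. Our bounds are amortized over the bits of a file, so they do not improve on~\cite{BIM,HR2} for one-bit files.

\begin{table}[t]
\centering
\caption{Two servers and $M\to\infty$. Storage is per server, relative to the database. Reads are per retrieved bit.}
\label{tab}
\begin{tabular}{lcccc}
 & Rate & Storage & Reads & $L$\\\hline
\cite{ZYES} & $1/2$ & $O(1)$ & $\Theta(M)$ & any\\
\cite{BIM} & $M^{-1/2-\eta}$ & $M^{O(1)}$ & $M^{1/2+\eta}$ & any\\
\cite{HR2} & $M^{-0.82}$ & $1+1/M$ & $M^{0.82}$ & any\\
Theorem~\ref{thm:main} & $1/2-o(1)$ & $1+o(1)$ & $M^{1/2+\eta}$ & $\ge M^C$\\\hline
\end{tabular}
\end{table}

The main new step is a way of merging many retrievals of low rate into a single one of high rate. Here is its smallest case.

\begin{example}\label{ex}
Suppose that one cheap reading, specified by a random query $q$, lets a server compute a share $\sigma(f,q)$ for every file $f$. Suppose also that $\sigma(f,q)+\sigma(f,q')$ is the $f$th file, for a partner query $q'$ that depends on $f$ and is distributed like $q$. With $M$ independent queries a server can return the single sum $\sum_f\sigma(f,q_f)$. The user sends the same queries to both servers, except that the query of the desired file is replaced by its partner. The rate is $1/2$, but each server makes $M$ readings.

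Readings can be shared between files. Take $M=3$, cut each file into two segments, and form three small databases named $12$, $13$, $23$, where $ij$ holds one segment each of files $i$ and $j$. Each has its own query, and a server returns
\begin{align*}
R_1&=\sigma(2,q_{12})+\sigma(3,q_{13}),\\
R_2&=\sigma(1,q_{12})+\sigma(3,q_{23}),\\
R_3&=\sigma(1,q_{13})+\sigma(2,q_{23}).
\end{align*}
For file $1$, the user replaces $q_{12}$ and $q_{13}$ by their partners at the second server. Then $R_2$ and $R_3$ yield the two segments, and $R_1$ is lost. Each server makes three readings instead of six.
\end{example}

We will use a large pattern of this kind, in which a vanishing fraction of the sums is lost and there are only $M^{\eta}$ readings per segment. The pattern is a variant of the graphs with large induced matchings of Alon, Moitra, and Sudakov~\cite{AMS}. Such graphs are used in coded caching~\cite{STD}, where each matching is one transmitted sum. We use them in transposed form, with one reading for each matching and one transmitted sum for each vertex on one side.

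Section~\ref{sec:model} defines the model. Section~\ref{sec:code} constructs a code with little redundancy from which shares can be read cheaply. Section~\ref{sec:match} merges the shares. Section~\ref{sec:pir} derives the PIR schemes, and Section~\ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:model}

We use the parameters of~\cite{ZYES}.

\begin{itemize}
\item There are $N$ servers and $M$ files of $L$ bits each. Every server stores at most $\epsilon ML$ bits, which are functions of the files.
\item To retrieve file $f$, the user picks a uniform element of a finite set, computes from it one query for each server, and receives one answer from each. The answers always determine file $f$. The distribution of the query to any single server does not depend on $f$.
\item The \emph{rate} $\Omega$ is $L$ divided by the total number of bits in the answers.
\item The \emph{total access complexity} $\Delta$ is the number of stored bits read by all the servers, in the worst case, divided by $ML$.
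\end{itemize}

A scheme is \emph{linear} if the storage code is $\F_2$-linear, and so are the answers and the decoder for every fixed $f$ and every random choice. In our schemes a query determines the positions to be read and a sequence of XOR operations that produces the answer from them. The \emph{computation} is the total number of these operations. It does not include the bookkeeping of array indices.

We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The next two sections use the following parameters. The field $\F$ is the smallest one of characteristic two with at least $2N$ elements. The number $\gamma\le1/8$ is a power of $1/2$, and $m$ is a power of two with
\begin{equation}\label{eq:m}
m^{\gamma}\ge 32/\gamma .
\end{equation}
Put $\Sigma=\{0,\dots,m-1\}$. For an integer $1\le d<N$ and a power of two $h$, let
\begin{equation}\label{eq:n}
k=h-1,\qquad n=(d+1)h-1,
\end{equation}
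so that $k\le n/(d+1)$. We regard $N,\gamma,m$ as constants, on which the $O$-notation may depend, and we take $n$ sufficiently large.

\section{Access Complexity Using Product Codes}\label{sec:code}

We first build an invertible map of constant size, and then store the data under its $n$th tensor power. The redundancy comes only from a small set of entries that are fixed to zero.

\subsection{The short code}

Let $r=\gamma m$ and $J=\{1,\dots,r\}\subset\Sigma$. Let $A$ be the set of all vectors $a=(a_\xi)_{\xi\in\F^m}$ with entries in $\{0,\dots,r\}$. We write $a[\xi\to i]$ for $a$ with its $\xi$-entry changed to $i$. For $x\in\F^{\Sigma\times A}$ and $\zeta=(\zeta_i)_{i\in\Sigma}\in\F^m$, define $W_\zeta x\in\F^A$ by
\[
(W_\zeta x)(a)=\sum_{i\in\Sigma}\zeta_i\,x(i,a).
\]
Let $\Pi$ be the projection that keeps the entries $x(i,a)$ with $i\in J$ and sets the others to zero.

The next lemma adapts the coded caching scheme of Maddah-Ali and Niesen~\cite{MN}, in the array form of Yan et al.~\cite{YCTC}, with one user for every vector $\zeta$. The coded sums are added onto stored symbols, as in piggybacking~\cite{RSR}.

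\begin{lemma}\label{lem:local}
There is an invertible linear map $E$ on $\F^{\Sigma\times A}$ such that for every $\zeta\in\F^m$,
\begin{equation}\label{eq:local}
W_\zeta=U_\zeta E+V_\zeta\Pi
\end{equation}
for some linear maps $U_\zeta,V_\zeta$, where $U_\zeta$ uses only the $m|A|/(r+1)$ coordinates $(i,a)$ with $a_\zeta=0$.
\end{lemma}

\begin{proof}
Given $x$, put $w_\xi=W_\xi(x-\Pi x)$. Let $(Ex)(i,a)=x(i,a)$ for $i\notin J$, and
\[
(Ex)(i,a)=x(i,a)+\sum_{\xi:\,a_\xi=0}w_\xi(a[\xi\to i])\quad\text{for } i\in J .
\]
The added sum depends only on entries that $E$ leaves unchanged, so $E$ is invertible.

Read all the entries of $Ex$ with $a_\zeta=0$. Those with $i\notin J$ determine $w_\xi(a)$ for every $\xi$ and every $a$ with $a_\zeta=0$. Now let $i\in J$ and $a_\zeta=0$. For $\xi\ne\zeta$, the $\zeta$-entry of $a[\xi\to i]$ is zero, so the term $w_\xi(a[\xi\to i])$ is known. Subtracting these terms from $(Ex)(i,a)$ leaves
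\[
x(i,a)+w_\zeta(a[\zeta\to i]).
\]
Every element of $A$ with a nonzero $\zeta$-entry equals $a[\zeta\to i]$ for one such pair $(i,a)$. We have therefore computed all of $w_\zeta$, up to an additive linear function of $\Pi x$. Since $W_\zeta x=w_\zeta+W_\zeta\Pi x$, this proves \eqref{eq:local}.
\end{proof}

\subsection{The product code}

A \emph{segment} is an element of $\F^{A^n}$. An \emph{array} is an element $X$ of $(\F^{\Sigma\times A})^{\otimes n}$, that is, a list of segments $X_u$ indexed by the words $u\in\Sigma^n$. A word is \emph{light} if at most $2\gamma n$ of its letters are in $J$. An array is \emph{admissible} if $X_u=0$ whenever $u$ is not light. An admissible array is stored as $E^{\otimes n}X$.

For $q=(q_1,\dots,q_n)\in(\F^m)^n$ and $S\subseteq[n]$, define the \emph{table}
\[
Z_S(q)=\Big(\bigotimes_{i\in S}I\ \otimes\ \bigotimes_{i\notin S}W_{q_i}\Big)X,
\]
where each map acts on the tensor factor with its index. The table consists of segments $Z_S(q;w)$, $w\in\Sigma^S$. To compute it we expand a Kronecker product and truncate the expansion, a device familiar from work on matrix rigidity~\cite{Alman}.

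\begin{lemma}\label{lem:tables}
If $X$ is admissible, then for every $q$ all the tables $Z_S(q)$ with $|S|=k$ can be computed from $E^{\otimes n}X$ with
\[
O\big(n\,(3/\gamma)^n\,m^{k+2\gamma n}\,|A|^n\big)
\]
symbol reads and field operations.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:local} for each $W_{q_i}$ and expand. There is one term for each set $T\subseteq[n]\setminus S$ of factors in which $V_{q_i}\Pi$ is chosen. Applying $\Pi$ in the factors of $T$ keeps only words whose letters on $T$ are all in $J$. Hence the term vanishes if $|T|>2\gamma n$.

Any other term is obtained from $E^{\otimes n}X$ by applying $E^{-1}$ in the factors of $S$, the maps $V_{q_i}\Pi E^{-1}$ in the factors of $T$, and the maps $U_{q_i}$ in the rest. Since $m/(r+1)\le1/\gamma$, it uses a product set of at most
\[
\gamma^{-n}m^{|S|+|T|}|A|^n\le\gamma^{-n}m^{k+2\gamma n}|A|^n
\]
stored symbols. Apply the $n$ maps to this set one factor at a time. Each map has constant size and has no more outputs than used inputs, so each pass takes time linear in the size of the set. There are at most $3^n$ pairs $(S,T)$.
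\end{proof}

\subsection{Shares}

The \emph{share} of a word $u\in\Sigma^n$ is the segment
\begin{equation}\label{eq:share}
\sigma_X(u,q)=\sum_{|S|=k}Z_S(q;u_S),
\end{equation}
where $u_S$ is the restriction of $u$ to $S$. Thus one use of Lemma~\ref{lem:tables} determines the shares of all the words. Let $e_u\in(\F^m)^n$ be the tuple whose $i$th component is the unit vector with its one in position $u_i$. As in the schemes of~\cite{BIM,WY}, the tables are partial derivatives of a polynomial that encodes the data. The choice \eqref{eq:n} makes a single derivative along $e_u$ behave like a polynomial of degree $d$.

\begin{lemma}\label{lem:share}
For every $u$ and $q$ there are linear functions $\rho_0,\dots,\rho_d$ of $X$, with $\rho_d=X_u$, such that
\[
\sigma_X(u,q+\lambda e_u)=\sum_{i=0}^d\lambda^{hi}\rho_i\qquad\text{for all }\lambda\in\F .
\]
\end{lemma}

\begin{proof}
By multilinearity, $\Phi(t)=Z_\emptyset(q+te_u)$ is a polynomial $\sum_{j\le n}\Phi_jt^j$ in the indeterminate $t$. Its coefficients are linear in $X$, and $\Phi_n=X_u$. Multilinearity also shows that the coefficient of $t^k$ in $\Phi(\lambda+t)$ is $\sigma_X(u,q+\lambda e_u)$. Hence
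\[
\sigma_X(u,q+\lambda e_u)=\sum_{j=k}^n\binom jk\Phi_j\lambda^{j-k}.
\]
As $k=h-1$ and $h$ is a power of two, Lucas' theorem says that $\binom jk$ is odd exactly when $j\equiv k\pmod h$. Take $\rho_i=\Phi_{k+hi}$, and note that $k+hd=n$.
\end{proof}

\section{Download Using Induced Matchings}\label{sec:match}

We now carry out the idea of Example~\ref{ex} on a large scale. The transmitted sums are indexed by words $b\in\Sigma^n$, and the readings are indexed by \emph{slots}.

\subsection{The slots}

Identify $\Sigma$ with $\F_m$ by any bijection. Take a linear code of length $n$ over $\F_m$ that is maximal among those with minimum distance greater than $\gamma n$. By maximality its covering radius is at most $\gamma n$, so it has at most $2^nm^{\gamma n}$ syndromes. The \emph{color} of a word $u\in\Sigma^n$ is
\[
\chi(u)=\Big(\sum_{i=1}^n u_i^2,\ \text{the syndrome of }u\Big),
\]
where the first component is computed over the integers. The color is a sum of $n$ terms, the $i$th depending only on $u_i$. Its partial sums all lie in the set $\cC$ of pairs consisting of an integer in $[0,nm^2)$ and a syndrome, and
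\[
|\cC|\le nm^2\,2^nm^{\gamma n}.
\]

The set of slots is $\cS=\{0,\dots,2m-2\}^n\times\cC$. For $b,u\in\Sigma^n$, put
\[
s(b,u)=(b+u,\ \chi(u))\in\cS,
\]
with addition over the integers. By \eqref{eq:m}, for large $n$,
\begin{equation}\label{eq:slots}
|\cS|\le nm^2\,4^n\,m^{n+\gamma n}\le \frac{m^{n+2\gamma n}}{mn}.
\end{equation}
Finally, let
\[
\theta=2\exp\Big(-\frac{\gamma^2n}{8m^4}\Big),\qquad \ell=\lceil(1-\theta)m^n\rceil .
\]

The following lemma is a version of the geometric construction in~\cite{AMS}. The colors are made additive so that the sums can later be computed quickly. Nothing in this subsection uses the special form \eqref{eq:n} of $n$.

\begin{lemma}\label{lem:match}
For every $v\in\Sigma^n$ there is a set $B_v\subseteq\Sigma^n$ of size $\ell$ such that
\[
s(b,u)\ne s(b',v)\quad\text{for all } b,b'\in B_v\text{ and all }u\ne v .
\]
\end{lemma}

\begin{proof}
Let $\varphi(b)=\sum_i(2b_i-m+1)v_i$. For a uniform $b$, the terms are independent, have mean zero, and are at most $m^2$ in absolute value. By Hoeffding's inequality, $|\varphi(b)|<\gamma n/2$ for at least $\ell$ words $b$. Let $B_v$ consist of $\ell$ of them.

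Suppose that $s(b,u)=s(b',v)$ with $u\ne v$. Then $b-b'=v-u$, and the integer vectors $u$ and $v$ have the same Euclidean norm. They also have the same syndrome, so they differ in more than $\gamma n$ positions. Therefore
\[
\varphi(b)-\varphi(b')=2\langle v-u,v\rangle=\|v-u\|^2>\gamma n,
\]
and $b,b'$ cannot both be in $B_v$.
\end{proof}

\subsection{Storing and querying a block}

A \emph{record} is a list of $\ell$ segments, and a \emph{block} is a list of $\ell$ records. A uniform word has $\gamma n$ letters in $J$ on average, so it fails to be light with probability at most $\exp(-2\gamma^2n)\le\theta$. We can therefore label the records of a block by distinct light words. The segments of record $v$ are indexed by $B_v$.

The block is spread over $m^n$ arrays $X^y$, $y\in\Sigma^n$. Segment $b$ of record $v$ is placed in the entry
\begin{equation}\label{eq:place}
X^{(b+v)\bmod m}_v ,
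\end{equation}
and all other entries are zero. Distinct segments get distinct entries, and all the arrays are admissible. We store $E^{\otimes n}X^y$ for every $y$. This is an injective linear encoding of $\ell^2$ segments into $m^{2n}$ segments.

A \emph{block query} is a list $\bfq=(q_s)_{s\in\cS}$ with each $q_s\in(\F^m)^n$. By \eqref{eq:slots} it has at most $m^{n+2\gamma n}$ symbols. The slot $(z,\kappa)$ refers to the array $X^{z\bmod m}$, and we write $\sigma_s$ for the share function of the array that $s$ refers to. The \emph{response} $R(\bfq)$ consists of the $m^n$ segments
\begin{equation}\label{eq:resp}
R_b(\bfq)=\sum_{u\in\Sigma^n}\sigma_{s(b,u)}\big(u,\,q_{s(b,u)}\big),\qquad b\in\Sigma^n .
\end{equation}
For a record $v$, call the slots $s(b,v)$, $b\in B_v$, \emph{active}. Let $\bfe_v$ be the block query that equals $e_v$ in the active slots and zero elsewhere.

\begin{proposition}\label{prop:block}
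For large $n$, the response has the following properties.
\begin{enumerate}
\item For every $\bfq$, every record $v$, and every $b\in B_v$, there are $\F$-linear functions $\rho_0,\dots,\rho_d$ of the block such that
\[
R_b(\bfq+\lambda\bfe_v)=\sum_{i=0}^d\lambda^{hi}\rho_i\quad\text{for all }\lambda\in\F,
\]
and $\rho_d$ is segment $b$ of record $v$.
\item The response can be computed with at most $m^{n+k+4\gamma n}|A|^n$ symbol reads and field operations.
\end{enumerate}
\end{proposition}

\begin{proof}
1) By Lemma~\ref{lem:match}, the slot $s(b,u)$ is inactive for every $u\ne v$. The corresponding terms of \eqref{eq:resp} do not depend on $\lambda$, so they contribute only to $\rho_0$. The term $u=v$ is described by Lemma~\ref{lem:share}. Its coefficient of $\lambda^{hd}$ is the entry \eqref{eq:place}, and $d\ge1$.

2) First compute the tables of every slot. By Lemma~\ref{lem:tables} and \eqref{eq:slots} this costs
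\begin{equation}\label{eq:cost1}
O\big(n^2(12/\gamma)^n\,m^{n+k+3\gamma n}|A|^n\big).
\end{equation}
No further stored symbol is read.

There are $m^{2n}$ terms in \eqref{eq:resp} altogether, too many to add one by one. Fix a set $S$ of size $k$, a word $w\in\Sigma^S$, and a color $\kappa$. Let $D(z)$ be the entry $w$ of the table $Z_S$ of slot $(z,\kappa)$. By \eqref{eq:share}, $R_b(\bfq)$ is the sum over all $(S,w,\kappa)$ of
\begin{equation}\label{eq:part}
\sum_{u:\ u_S=w,\ \chi(u)=\kappa}D(b+u).
\end{equation}
We compute \eqref{eq:part} for all $b$ together, one coordinate at a time as in Yates' algorithm. For $0\le i\le n$ and $\kappa'\in\cC$, let
\begin{multline*}
D_i(b_1,\dots,b_i,z_{i+1},\dots,z_n;\kappa')\\
=\sum D(b_1+u_1,\dots,b_i+u_i,z_{i+1},\dots,z_n).
\end{multline*}
The sum is over the prefixes $(u_1,\dots,u_i)$ that agree with $w$ on $S\cap[i]$ and for which the first $i$ terms of the color add up to $\kappa'$. Then $D_0(z;\kappa')$ is $D(z)$ for $\kappa'=0$ and zero otherwise, and $D_n(b;\kappa)$ is \eqref{eq:part}. Splitting according to $u_i$ writes each entry of $D_i$ as a sum of at most $m$ entries of $D_{i-1}$.

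Each $D_i$ has at most $(2m)^n|\cC|$ segments, and there are at most $2^nm^k|\cC|$ triples $(S,w,\kappa)$. This stage therefore costs
\begin{equation}\label{eq:cost2}
O\big(n^3\,16^n\,m^{n+k+2\gamma n}|A|^n\big).
\end{equation}
By \eqref{eq:m}, both \eqref{eq:cost1} and \eqref{eq:cost2} are $o(m^{n+k+4\gamma n}|A|^n)$.
\end{proof}

\section{PIR Rate vs. Access Complexity}\label{sec:pir}

\subsection{A scheme for MDS coded storage}

Let $K\ge1$ and $P=N-K-d+1\ge1$. We combine the responses of the servers by cross subspace alignment~\cite{JJ}. Fix $2N$ distinct elements $\alpha_1,\dots,\alpha_N,\beta_0,\dots,\beta_{N-1}$ of $\F$. Assume for now that a file consists of $PK$ records, so that its size in bits is
\[
L_1=PK\ell\,|A|^n\log|\F| .
\]

\emph{Storage.} View the records of file $f$ as the coefficients of $P$ polynomials $Y_{f,1},\dots,Y_{f,P}$ of degree less than $K$. Divide the files into $G=\lceil M/\ell\rceil$ groups of $\ell$ files, filling the last group with zero files. Give the files of each group distinct light labels. For every $p\in[P]$ and every group, server $j$ stores the records $Y_{f,p}(\alpha_j)$ of that group as one block. Its content is thus an injective function of a Reed--Solomon share, and any $K$ servers determine the database.

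\emph{Queries.} Let the desired file $f$ have label $v$. The retrieval has $K$ parts, all sent at once. In part $\tau\in[K]$ put $\omega_p=\beta_{(p+\tau)\bmod N}$, and define $\lambda_{j,p}\in\F$ by
\[
\lambda_{j,p}^h=(\alpha_j-\omega_p)^{-1}.
\]
This is possible because squaring permutes $\F$. For every $p$ and every group $g$, the user draws a fresh uniform block query $\bfq_{p,g}$. Server $j$ receives $\bfq_{p,g}+\lambda_{j,p}\bfe_v$ if $g$ is the group of $f$, and $\bfq_{p,g}$ otherwise.

\emph{Answers.} Let $R^{j,p,g}$ be the response of server $j$ to its query for block $(p,g)$. In this part the server returns the $m^n$ segments
\begin{equation}\label{eq:ans}
\sum_{p=1}^P(\alpha_j-\omega_p)^{d-1}\sum_{g=1}^GR^{j,p,g}.
\end{equation}

\begin{lemma}\label{lem:correct}
The scheme is private, and the answers determine file $f$.
\end{lemma}

\begin{proof}
The block queries received by one server are independent and uniform for every $f$. This proves privacy.

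Fix a part and a word $b\in B_v$. The linear functions in Proposition~\ref{prop:block} depend on $\bfq_{p,g}$, $v$, and $b$, but not on the server. The same holds for the responses of the groups that do not contain $f$. The records of server $j$ are the values at $\alpha_j$ of polynomials of degree less than $K$. Hence
\[
\sum_gR^{j,p,g}_b=\sum_{i=0}^d\frac{Q_{p,i}(\alpha_j)}{(\alpha_j-\omega_p)^{i}},
\]
where the polynomials $Q_{p,i}$ have degree less than $K$ and do not depend on $j$, and $Q_{p,d}$ is segment $b$ of $Y_{f,p}$.

Multiply by $(\alpha_j-\omega_p)^{d-1}$, and divide $Q_{p,d}(t)$ by $t-\omega_p$ with remainder. This shows that segment $b$ of \eqref{eq:ans} is the value at $t=\alpha_j$ of
\[
Q(t)+\sum_{p=1}^P\frac{Q_{p,d}(\omega_p)}{t-\omega_p},\qquad \deg Q\le K+d-2 .
\]
After multiplication by $\prod_p(t-\omega_p)$, this function becomes a polynomial of degree at most $K+d-2+P=N-1$. The user interpolates it from the $N$ answers. Since the $\omega_p$ are distinct, its value at $\omega_p$ is a known nonzero multiple of $Q_{p,d}(\omega_p)$.

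Doing this for all $b\in B_v$ gives $Y_{f,p}(\omega_p)$. The $K$ parts give $Y_{f,p}$ at $K$ distinct points, and so they determine it.
\end{proof}

It remains to choose the parameters for given $M$ and $L$.

\begin{theorem}\label{thm:main}
For every $N\ge2$ and $\eta>0$ there are positive constants $C,c,\mu_0$ with the following property. Let $K,d$ be positive integers with $K+d\le N$, and suppose that
\[
\mu=\min\{M,L^{1/C}\}\ge\mu_0 .
\]
Then there is a linear PIR scheme for $N$ servers and $M$ files of $L$ bits with
\begin{gather*}
\Omega\ge(1-\mu^{-c})\,\frac{N-K-d+1}{N},\qquad
\epsilon\le\frac{1+\mu^{-c}}{K},\\
\Delta\le\mu^{-d/(d+1)+\eta}.
\end{gather*}
Its computation is at most $\mu^{-d/(d+1)+\eta}ML$, its upload is at most $ML/\mu^2$ bits, and any $K$ servers determine the database.
\end{theorem}

\begin{proof}
Take a power $\gamma$ of $1/2$ with $\gamma\le\min\{\eta/7,1/8\}$. Take an integer $\nu_0$ such that $m=2^{\nu_0}$ satisfies \eqref{eq:m}. In particular $\nu_0\ge1/\gamma$.

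Let $n$ be the largest number of the form \eqref{eq:n} with $\nu_0n\le(1-\gamma)\log\mu$, and put
\[
\nu=\lfloor(1-\gamma)(\log\mu)/n\rfloor,\qquad m=2^\nu .
\]
The next number of the form \eqref{eq:n} is $2n+1$, so $\nu_0\le\nu\le3\nu_0$. Thus $m$ satisfies \eqref{eq:m} and lies in a fixed finite set, and all implied constants depend only on $N$ and $\eta$. Since $n\le\gamma\log\mu$,
\begin{equation}\label{eq:size}
\mu^{1-2\gamma}\le m^n\le\mu^{1-\gamma}.
\end{equation}
It follows that $n=\Theta(\log\mu)$, and so $\theta\le\mu^{-c_1}$ for some constant $c_1>0$ and all large $\mu$. Also $\ell/M\le\mu^{-\gamma}$ and $G=O(M/m^n)$.

As $m|A|$ is bounded, there is a constant $C$ such that $L_1\le\mu^{C-1}$. Cut the files into pieces of $L_1$ bits, pad the last piece with zeros, and run the scheme independently on each piece. Because $L\ge\mu^C$, padding increases the length by a factor of at most $1+1/\mu$. Lemma~\ref{lem:correct} gives correctness and privacy. We now count the costs for one piece.

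The user downloads $NKm^n$ segments and obtains $PK\ell$, so the rate is at least $(1-\theta)P/N$.

A server stores $PGm^{2n}$ segments, and the database has $MPK\ell$. The ratio is
\[
\frac{Gm^{2n}}{KM\ell}\le\frac{1+\mu^{-\gamma}}{K(1-\theta)^2}.
\]
Together with the padding, these two estimates give the bounds on $\Omega$ and $\epsilon$ for any positive $c<\min\{c_1,\gamma\}$ and large $\mu$.

The servers compute $NKPG$ responses and combine them as in \eqref{eq:ans}. An addition in $\F$, or a multiplication by a given scalar, takes $O(1)$ XOR operations. By Proposition~\ref{prop:block} and \eqref{eq:size}, the number of bits read and the computation, each divided by $ML_1$, are
\[
O\big(m^{k+4\gamma n-n}\big)
=O\big(m^{-n(\frac d{d+1}-4\gamma)}\big)
=O\big(\mu^{-\frac d{d+1}+6\gamma}\big).
\]
This is below the stated bound for large $\mu$, since $7\gamma\le\eta$.

Finally, the upload consists of $NKPG$ block queries. Divided by $ML_1$, its size is $O(m^{2\gamma n-n}|A|^{-n})$. We have $|A|\ge m^2$ and $(3-2\gamma)(1-2\gamma)>2$, so this is $o(\mu^{-2})$.
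\end{proof}

If $L\ge M^C$, then $\mu=M$, and the servers read at most $M^{1/(d+1)+\eta}L$ bits. For $d=1$ the rate tends to $1-K/N$, the limit of the capacity for MDS coded storage~\cite{BU}. When also $K=1$, no scheme has an asymptotically higher rate, whatever it stores or reads~\cite{SJ}.

For a numerical comparison, take $N=10$ and $K=2$. With $\epsilon=1$, the covering code approach gives $\Omega=0.8$ and $\Delta=1.1$~\cite{ZYES}. With $\epsilon\to1/2$ and $L\ge M^C$, Theorem~\ref{thm:main} gives the following values.

\begin{center}
$\begin{array}{ccc}
d & \lim\Omega & \Delta\\\hline
1 & 0.8 & M^{-1/2+\eta}\\
2 & 0.7 & M^{-2/3+\eta}\\
3 & 0.6 & M^{-3/4+\eta}\\
4 & 0.5 & M^{-4/5+\eta}\\\hline
\end{array}$
\end{center}

If $\mu_0^C\le L<M^C$ and $\eta<1/2$, then the loss in rate, the extra storage, and the access complexity are all bounded by a fixed negative power of $L$, independently of $M$.

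\subsection{Starting from any two-server scheme}

The constant $C$ is very large because the set $A$ is. The merging step alone multiplies the file size by only $O(M)$, and it applies to every linear two-server scheme. In this generality we bound the access complexity but not the computation.

\begin{theorem}\label{thm:bb}
For every $N\ge2$ and $\eta>0$ there are positive constants $C',c,M_0$ with the following property. Suppose that a linear two-server scheme for $M\ge M_0$ files has file size $L_0$, storage $\epsilon_0$, total access complexity $\Delta_0$, and any rate. Then there is a linear $N$-server scheme for $M$ files with
\begin{gather*}
L\le C'ML_0,\qquad \Omega\ge(1-M^{-c})\,\frac{N-1}{N},\\
\epsilon\le2(1+M^{-c})\,\epsilon_0,\qquad \Delta\le M^{\eta}\Delta_0 .
\end{gather*}
\end{theorem}

\begin{proof}
We first bring the given scheme into the form of Example~\ref{ex}. Let the user's random choice be $w\in\cW$. By privacy, for $j=1,2$ and every $f$ there is a permutation $\pi_{j,f}$ of $\cW$ such that server $j$ gets the same query for $(f,w)$ as for $(1,\pi_{j,f}(w))$. Let a pair $q=(j,w')\in\{1,2\}\times\cW$ stand for the answer of server $j$ in the retrieval $(1,w')$. Let $\iota_f$ be the involution that exchanges $(1,\pi_{1,f}(w))$ and $(2,\pi_{2,f}(w))$ for every $w$. Since $f$ and $q$ determine $w$, and the decoder is linear, file $f$ equals
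\[
\sigma(f,q)+\sigma(f,\iota_f(q)),
\]
where $\sigma(f,q)$ is a linear function of the answer that $q$ stands for. A server that holds the contents of both original servers finds $\sigma(f,q)$ for all $f$ by reading at most $\Delta_0ML_0$ bits.

Fix a power $\gamma\le\min\{\eta/3,1/8\}$ of $1/2$ and a power of two $m$ satisfying \eqref{eq:m}. Let $n=\lceil\log_mM\rceil$, and label the files by distinct words of $\Sigma^n$. A segment now has $L_0$ bits, and a file has $N-1$ records of $\ell$ segments each. For each $p\in[N-1]$, place the $p$th records of the files in $m^n$ small databases as in \eqref{eq:place}. Every server stores both encodings of all these databases. For each $p$, a query has one pair $q_s$ for every slot, and the response is \eqref{eq:resp} with $u$ ranging over the labels of the files. A server answers with the sum of its $N-1$ responses.

To retrieve the file $f$ with label $v$, the user sends independent uniform pairs to server $N$. Server $p<N$ gets the same pairs, except that $\iota_f$ is applied in the active slots of the $p$th response. Every server sees uniform pairs, so the scheme is private. By Lemma~\ref{lem:match}, at each $b\in B_v$ the answers of servers $p$ and $N$ add up to segment $b$ of the $p$th record of file $f$.

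The file size is $L=(N-1)\ell L_0\le NmML_0$, and the download is $Nm^nL_0$ bits. Each server stores at most $2\epsilon_0(m^n/\ell)ML$ bits. Since $\theta$ is at most a fixed negative power of $M$, the first three bounds follow. The servers make $N(N-1)|\cS|$ readings in total, so by \eqref{eq:slots},
\[
\Delta\le N|\cS|\Delta_0/\ell=O(M^{2\gamma})\,\Delta_0 ,
\]
which is at most $M^\eta\Delta_0$ for large $M$.
\end{proof}

The two-server scheme of~\cite{HR1} is linear and has $L_0=1$, $\epsilon_0=O(\sqrt{\log M})$, and $\Delta_0=O(M^{-0.18})$. Theorem~\ref{thm:bb} turns it into a scheme of rate $1-1/N-o(1)$ with $\epsilon=O(\sqrt{\log M})$ and $\Delta=O(M^{-0.17})$, for files of only $O(M)$ bits.

\section{Conclusion}\label{sec:concl}

For non-colluding servers and files of sufficiently large polynomial size, the rate and storage of MDS coded PIR can be approached with $M^{1/2+\eta}$ reads and XOR operations per retrieved bit. By Theorem~\ref{thm:bb}, any better access exponent for linear two-server schemes, obtained at any download cost, would carry over to rates approaching $1-1/N$.

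We have no matching lower bound for the exponents $1/(d+1)$. It also remains open to extend the merging step to colluding servers, and to bring the constants of Theorem~\ref{thm:main} into a practical range.

\begin{thebibliography}{99}
\bibitem{Alman}
J. Alman, ``Kronecker products, low-depth circuits, and matrix rigidity,'' \emph{Proc. ACM STOC}, 2021.
\bibitem{AMS}
N. Alon, A. Moitra, and B. Sudakov, ``Nearly complete graphs decomposable into large induced matchings and their applications,'' \emph{J. Eur. Math. Soc.}, vol.~15, no.~5, 2013.
\bibitem{BU}
K. Banawan and S. Ulukus, ``The capacity of private information retrieval from coded databases,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~3, 2018.
\bibitem{BIM}
A. Beimel, Y. Ishai, and T. Malkin, ``Reducing the servers' computation in private information retrieval: PIR with preprocessing,'' \emph{J. Cryptology}, vol.~17, no.~2, 2004.
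\bibitem{CHY}
T.H. Chan, S.-W. Ho, and H. Yamamoto, ``Private information retrieval for coded storage,'' \emph{Proc. IEEE ISIT}, 2015.
\bibitem{CGKS}
B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, ``Private information retrieval,'' \emph{J. ACM}, vol.~45, no.~6, 1998.
\bibitem{EFS}
D. Elimelech, M. Firer, and M. Schwartz, ``The generalized covering radii of linear codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~67, no.~12, 2021.
\bibitem{FIKW}
I. Fosli, Y. Ishai, V.I. Kolobov, and M. Wootters, ``On the download rate of homomorphic secret sharing,'' arXiv:2111.10126, 2021.
\bibitem{HR1}
A. Henzinger and S. Ragavan, ``Two-server private information retrieval in sublinear time and quasilinear space,'' \emph{Proc. EUROCRYPT}, 2026.
\bibitem{HR2}
A. Henzinger and S. Ragavan, ``Doubly-efficient private information retrieval from modular forms,'' arXiv:2611.11859, 2026.
\bibitem{JJ}
Z. Jia and S.A. Jafar, ``$X$-secure $T$-private information retrieval from MDS coded storage with Byzantine and unresponsive servers,'' \emph{IEEE Trans. Inform. Theory}, vol.~66, no.~12, 2020.
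\bibitem{MN}
M.A. Maddah-Ali and U. Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inform. Theory}, vol.~60, no.~5, 2014.
\bibitem{RRT}
V. Ramkumar, N. Raviv, and I. Tamo, ``Access-redundancy tradeoffs in quantized linear computations,'' arXiv:2305.06101, 2023.
\bibitem{RSR}
K.V. Rashmi, N.B. Shah, and K. Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~9, 2017.
\bibitem{STD}
K. Shanmugam, A.M. Tulino, and A.G. Dimakis, ``Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs,'' \emph{Proc. IEEE ISIT}, 2017.
\bibitem{SJ}
H. Sun and S.A. Jafar, ``The capacity of private information retrieval,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~7, 2017.
\bibitem{TGE}
R. Tajeddine, O.W. Gnilke, and S. El Rouayheb, ``Private information retrieval from MDS coded data in distributed storage systems,'' \emph{IEEE Trans. Inform. Theory}, vol.~64, no.~11, 2018.
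\bibitem{WY}
D. Woodruff and S. Yekhanin, ``A geometric approach to information-theoretic private information retrieval,'' \emph{SIAM J. Comput.}, vol.~37, no.~4, 2007.
\bibitem{YCTC}
Q. Yan, M. Cheng, X. Tang, and Q. Chen, ``On the placement delivery array design for centralized coded caching scheme,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, no.~9, 2017.
\bibitem{ZYES}
Y. Zhang, E. Yaakobi, T. Etzion, and M. Schwartz, ``On the access complexity of PIR schemes,'' arXiv:1804.02692, 2018.
\end{thebibliography}

\end{document}
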